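\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}

\title{A Short Proof of the Super-Multiplicativity of the Noncommutative
Minimum and a Characterization of Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
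\maketitle

\begin{abstract}
The noncommutative minimum
$m(A,B)\coloneqq(\Tr[A]+\Tr[B]-\lVert A-B\rVert_1)/2$ is the smallest weighted
error with which two positive semidefinite operators can be told apart.
Nuradha, Bhalerao, Hirche, Wilde, and Xu recently proved that
$m(A\otimes C,B\otimes D)\ge m(A,B)\,m(C,D)$, by constructing an exact
decomposition into rank-one pairs and then solving the rank-one case. In this
paper, we give a direct proof of the full inequality that needs neither step.
It rests on the fact that $\ker(A\otimes C)\cap\ker(B\otimes D)$ contains both
$\ker A\otimes\ker D$ and $\ker B\otimes\ker C$. We apply this fact after
dilating the four operators to projections, and the theorem follows by taking
a trace. As a consequence of the proof, we also determine all cases of
equality.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Many guarantees in quantum information theory state that no measurement can
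distinguish two given states too well. To use several such guarantees at once,
one needs to know how much an observer gains by measuring independent systems
jointly. For positive semidefinite operators $A$ and $B$, the optimal weighted
error of a binary test is the noncommutative minimum
$m(A,B)$~\cite{helstrom,holevo}, recalled in Definition~\ref{def:m}. The main
theorem of Nuradha, Bhalerao, Hirche, Wilde, and
Xu~\cite[Theorem~3.6]{NBHWX} states that
\begin{equation}
m(A\otimes C,B\otimes D)\ge m(A,B)\,m(C,D)
\qquad\text{for all }A,B,C,D\ge0.
\label{eq:intro-main}
\end{equation}
From it, they derived a sharp sub-additivity bound for the hockey-stick
divergence, improving on~\cite[Proposition~II.5]{HRF}, and a composition rule
for quantum differential privacy that had been left open in~\cite{AN}.

In the classical setting, \eqref{eq:intro-main} is immediate. The pointwise
minima $M$ of $A,B$ and $N$ of $C,D$ are nonnegative, so $M\otimes N$ lies
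below both $A\otimes C$ and $B\otimes D$. In the quantum setting, there is
still an operator $M\le A,B$ with trace $m(A,B)$. However, it can have negative
eigenvalues, and then the operator inequalities cannot be tensored
(Remark~\ref{rem:correction}).

The proof in~\cite{NBHWX}, which to our knowledge is the only one available so
far, overcomes this through a structure theorem: every pair $(A,B)$ is a sum of
pairs of rank at most one over which $m$ is
additive~\cite[Lemma~3.5]{NBHWX}. The construction removes a common positive
part, solves a quadratic equation for a block operator, and takes a singular
value decomposition of its off-diagonal block~\cite[Appendix~B]{NBHWX}. The
rank-one case is then settled by computing eigenvalues and comparing the roots
of scalar quadratics~\cite[Appendix~A]{NBHWX}, and the pieces are recombined by
super-additivity.

\subsection{Contributions}

In this paper, we show that the classical argument can be repaired directly, by
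adding to $M\otimes N$ an operator with nonnegative trace.

First, we give a short proof of~\eqref{eq:intro-main}
(Theorem~\ref{thm:main}). The key step is an interpolation lemma for tensor
products (Lemma~\ref{lem:interpolation}). For projections, this lemma is an
inclusion of subspaces, and the general case is a compression of that one. The
whole proof consists of Lemmas~\ref{lem:lower} and~\ref{lem:interpolation} and
the paragraph below Theorem~\ref{thm:main}. It applies to singular and
unnormalized operators without a limiting argument.

Second, we show that equality holds in~\eqref{eq:intro-main} if and only if
\begin{equation}
\Tr[B(A-B)_+]\,\Tr[C(C-D)_-]+\Tr[A(A-B)_-]\,\Tr[D(C-D)_+]=0
\label{eq:intro-equality}
\end{equation}
(Proposition~\ref{prop:equality}). Previously, a family of equality cases and a
strictness result for faithful states were
known~\cite[Propositions~3.13 and~3.15]{NBHWX}.

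Finally, the rank-one decomposition has a second use in~\cite{NBHWX}, in the
refined Chernoff analysis. For readers interested in that application,
Appendix~\ref{app:decomposition} derives it from a single singular value
decomposition. No other part of our paper depends on the appendix.

\subsection{Further Comparisons with Prior Work}

The inequality~\eqref{eq:intro-main}, Corollaries~\ref{cor:HS}
and~\ref{cor:QDP}, and the existence of the rank-one decomposition are due
to~\cite{NBHWX}; our contributions are the new proofs and the
criterion~\eqref{eq:intro-equality}. Expressing optimal discrimination through
common operator bounds goes back to Holevo~\cite{holevo} and to Yuen, Kennedy,
and Lax~\cite{YKL}. The operators $M$ and $G$ in~\eqref{eq:MG} are the
trace-optimal lower and upper bounds studied by Audenaert and
Mosonyi~\cite[Section~2.3]{AM}.

The block projection in~\eqref{eq:dilation} is the standard two-outcome Naimark
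dilation (see, e.g.,~\cite{halmos}). Dilating tests in order to combine them as
subspaces is a familiar technique in one-shot information theory; see, for
instance, Sen~\cite{sen}. Lemma~\ref{lem:interpolation} is a statement of Riesz
interpolation type. Such interpolation fails for general Hermitian operators
(see, e.g.,~\cite[Proposition~3.22]{MR}), so the special form of the four bounds
matters.

\subsection{Organization}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} proves the
main theorem and then treats sub-additivity and the equality cases.
Section~\ref{sec:applications} recalls the application to privacy, and
Section~\ref{sec:conclusion} closes with two questions.

\section{Background}
\label{sec:background}

\subsection{Definitions and Notation}

As in~\cite{NBHWX}, all Hilbert spaces have finite dimension. Projections are
orthogonal projections, and $X,Y\le Z$ abbreviates $X\le Z$ and $Y\le Z$. Every
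Hermitian $X$ can be written as $X=X_+-X_-$ with $X_\pm\ge0$ and $X_+X_-=0$,
and its trace norm is $\lVert X\rVert_1=\Tr X_++\Tr X_-$. For $X\ge0$, we set
$\supp X\coloneqq(\ker X)^\perp$; negative powers of $X$ are taken on $\supp X$
and extended by zero. For $X,Z\ge0$, the identity
$\Tr[XZ]=\Tr[(X^{1/2}Z^{1/2})^\dagger X^{1/2}Z^{1/2}]$ gives
\begin{equation}
\Tr[XZ]\ge0,\qquad\text{with equality if and only if }XZ=0.
\label{eq:trace-positive}
\end{equation}

\subsection{Hockey-Stick Divergence}

For states $\rho,\sigma$ and $\gamma\ge1$, the hockey-stick
divergence~\cite{SW} is
\begin{equation}
E_\gamma(\rho\Vert\sigma)\coloneqq\Tr[(\rho-\gamma\sigma)_+]
=\max_{0\le T\le I}\Tr[T(\rho-\gamma\sigma)].
\label{eq:HS}
\end{equation}

\section{Super-Multiplicativity and Equality}
\label{sec:main}

We begin with the noncommutative minimum and a way to bound it from below.

\begin{definition}[Noncommutative Minimum~\cite{NBHWX}]
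\label{def:m}
The noncommutative minimum of $A,B\ge0$ is the number
\begin{equation}
m(A,B)\coloneqq\frac{\Tr A+\Tr B-\lVert A-B\rVert_1}{2}.
\label{eq:m}
\end{equation}
\end{definition}

\begin{lemma}[Common Lower Bounds]
\label{lem:lower}
If $A,B\ge0$ and $Y$ is a Hermitian operator with $Y\le A,B$, then
$m(A,B)\ge\Tr Y$.
\end{lemma}

\begin{proof}
By the triangle inequality,
$\lVert A-B\rVert_1\le\lVert A-Y\rVert_1+\lVert B-Y\rVert_1
=\Tr A+\Tr B-2\Tr Y$.
\end{proof}

The next lemma supplies the operator from which we build a common lower bound
for the tensor products.

\begin{lemma}[Interpolation for Tensor Products]
\label{lem:interpolation}
Let $0\le A,B\le G$ on $\cH_1$ and $0\le C,D\le K$ on $\cH_2$. Then there is a
Hermitian operator $W$ on $\cH_1\otimes\cH_2$ such that
\begin{equation}
\begin{aligned}
(G-A)\otimes(K-D)&\le W\le G\otimes K-A\otimes C,\\
(G-B)\otimes(K-C)&\le W\le G\otimes K-B\otimes D.
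\end{aligned}
\label{eq:interpolation}
\end{equation}
\end{lemma}

\begin{proof}
\underline{Projections}: Suppose that $G$ and $K$ are identity operators and
that $A,B,C,D$ are projections. Let $W$ be the projection onto
\[
\ker(A\otimes C)\cap\ker(B\otimes D).
\]
The operators on the left of~\eqref{eq:interpolation} are the projections onto
$\ker A\otimes\ker D$ and $\ker B\otimes\ker C$, both of which lie in this
subspace. The operators on the right are the projections onto
$\ker(A\otimes C)$ and $\ker(B\otimes D)$, both of which contain it. This
proves~\eqref{eq:interpolation} in this case.

\underline{General operators}: For $X\in\{A,B\}$, let
$T_X\coloneqq G^{-1/2}XG^{-1/2}$. Since $0\le X\le G$, we have $0\le T_X\le I$
and $G^{1/2}T_XG^{1/2}=X$. Define
\begin{equation}
\widehat X\coloneqq
\begin{pmatrix}T_X&\sqrt{T_X-T_X^2}\\[2pt]\sqrt{T_X-T_X^2}&I-T_X\end{pmatrix},
\qquad
U\coloneqq\begin{pmatrix}G^{1/2}\\0\end{pmatrix}.
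\label{eq:dilation}
\end{equation}
Squaring shows that $\widehat A$ and $\widehat B$ are projections on
$\cH_1\oplus\cH_1$, and we have that
\[
U^\dagger U=G,\qquad U^\dagger\widehat AU=A,\qquad U^\dagger\widehat BU=B.
\]
In the same way, we obtain projections $\widehat C,\widehat D$ and an operator
$V$ with $V^\dagger V=K$, $V^\dagger\widehat CV=C$, and
$V^\dagger\widehat DV=D$. Apply the first case to
$\widehat A,\widehat B,\widehat C,\widehat D$. The order-preserving linear map
$Z\mapsto(U\otimes V)^\dagger Z(U\otimes V)$ turns the resulting four
inequalities into~\eqref{eq:interpolation}.
\end{proof}

The main theorem follows by choosing $G$ and $K$ so that the two lower bounds
in~\eqref{eq:interpolation} have orthogonal supports.

\begin{theorem}[Super-Multiplicativity {\cite[Theorem~3.6]{NBHWX}}]
\label{thm:main}
All operators $A,B\ge0$ on $\cH_1$ and $C,D\ge0$ on $\cH_2$ satisfy
\begin{equation}
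m(A\otimes C,B\otimes D)\ge m(A,B)\,m(C,D).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
With $H\coloneqq A-B$ and $L\coloneqq C-D$, define
\begin{equation}
\begin{aligned}
G&\coloneqq A+H_-=B+H_+,&\qquad M&\coloneqq A+B-G,\\
K&\coloneqq C+L_-=D+L_+,&\qquad N&\coloneqq C+D-K.
\end{aligned}
\label{eq:MG}
\end{equation}
Since $2M=A+B-H_+-H_-$, we have $\Tr M=m(A,B)$, and likewise $\Tr N=m(C,D)$.
Let $W$ be given by Lemma~\ref{lem:interpolation}. Its two lower bounds,
\[
R\coloneqq(G-A)\otimes(K-D)=H_-\otimes L_+,
\qquad
S\coloneqq(G-B)\otimes(K-C)=H_+\otimes L_-,
\]
have orthogonal supports. Hence, with $P$ the projection onto $\supp R$,
\begin{equation}
W-R-S=(W-R)P+(W-S)(I-P),
\label{eq:split}
\end{equation}
so that $\Tr[W-R-S]\ge0$ by~\eqref{eq:trace-positive}. Now set
\begin{equation}
Y\coloneqq A\otimes C+B\otimes D-G\otimes K+W=M\otimes N+(W-R-S),
\label{eq:Y}
\end{equation}
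where the equality follows by multiplying out $M\otimes N$, $R$, and $S$. The
two upper bounds in~\eqref{eq:interpolation} say that $Y\le B\otimes D$ and
$Y\le A\otimes C$. Therefore,
\begin{equation}
m(A\otimes C,B\otimes D)\ge\Tr Y\ge\Tr[M\otimes N]=m(A,B)\,m(C,D),
\label{eq:chain}
\end{equation}
where the first inequality follows from Lemma~\ref{lem:lower}, and the second
from~\eqref{eq:Y} and $\Tr[W-R-S]\ge0$.
\end{proof}

\begin{remark}[Necessity of the Correction]
\label{rem:correction}
The term $W-R-S$ in~\eqref{eq:Y} cannot be omitted. For example, let
\[
A=C=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad
B=D=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad\text{so that}\qquad
M=N=\begin{pmatrix}1&2\\2&1\end{pmatrix}.
\]
The vector $z=(1,-2)^{\mathsf T}$ satisfies $Az=0$ and $z^\dagger Mz=-3$. At
$z\otimes z$, the quadratic forms of $M\otimes N$ and $A\otimes C$ take the
values $9$ and $0$, and hence $M\otimes N\nleq A\otimes C$.
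\end{remark}

\subsection{Sub-Additivity of the Hockey-Stick Divergence}

For states, Theorem~\ref{thm:main} takes the following form.

\begin{corollary}[Sub-Additivity {\cite[Proposition~3.10]{NBHWX}}]
\label{cor:HS}
For states $\rho_i,\sigma_i$ and numbers $\gamma_i\ge1$, where
$i\in\{1,\ldots,n\}$,
\begin{equation}
E_{\gamma_1\cdots\gamma_n}
(\rho_1\otimes\cdots\otimes\rho_n\Vert\sigma_1\otimes\cdots\otimes\sigma_n)
\le1-\prod_{i=1}^n\bigl(1-E_{\gamma_i}(\rho_i\Vert\sigma_i)\bigr).
\label{eq:HS-subadd}
\end{equation}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:lower} with $Y=0$ shows that $m$ is nonnegative, so
Theorem~\ref{thm:main} can be iterated to give
$m(\bigotimes_i\rho_i,\bigotimes_i\gamma_i\sigma_i)
\ge\prod_im(\rho_i,\gamma_i\sigma_i)$. Since $m(A,B)=\Tr A-\Tr[(A-B)_+]$, we
have $m(\rho,\gamma\sigma)=1-E_\gamma(\rho\Vert\sigma)$ for states, and the
claim follows.
\end{proof}

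\subsection{Equality Cases}
\label{sec:equality}

The chain~\eqref{eq:chain} contains only two inequalities, and we now determine
when both are tight. We use the standard fact that, for $E,F\ge0$,
\begin{equation}
\lVert E-F\rVert_1=\Tr E+\Tr F\quad\Longleftrightarrow\quad EF=0.
\label{eq:orthogonal}
\end{equation}
To see this, let $Q$ be the projection onto $\supp(E-F)_+$, so that
$\Tr E+\Tr F-\lVert E-F\rVert_1=2\Tr[E(I-Q)]+2\Tr[QF]$. If this vanishes,
then~\eqref{eq:trace-positive} gives $EF=EQF=0$. Conversely, if $EF=0$, then
$E$ and $F$ are the positive and negative parts of $E-F$.

\begin{proposition}[Characterization of Equality]
\label{prop:equality}
For $A,B,C,D\ge0$, equality holds in~\eqref{eq:main} if and only
if~\eqref{eq:intro-equality} holds.
\end{proposition}

\begin{proof}
We keep the notation from the proof of Theorem~\ref{thm:main}. Using
$M=A-H_+=B-H_-$ and $N=C-L_+=D-L_-$, we have that
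\begin{align}
E&\coloneqq A\otimes C-M\otimes N
=H_+\otimes C+M\otimes L_+=A\otimes L_++H_+\otimes N,\label{eq:E}\\
F&\coloneqq B\otimes D-M\otimes N
=H_-\otimes D+M\otimes L_-=B\otimes L_-+H_-\otimes N.\label{eq:F}
\end{align}
By~\eqref{eq:m}, equality in~\eqref{eq:main} is equivalent to
$\lVert E-F\rVert_1=\Tr E+\Tr F$. Furthermore,
\begin{equation}
EF=(H_+\otimes C+M\otimes L_+)(B\otimes L_-+H_-\otimes N)
=H_+B\otimes CL_-+AH_-\otimes L_+D,
\label{eq:EF}
\end{equation}
where the last equality follows from $H_+H_-=0$ and $L_+L_-=0$, which also give
$MH_-=AH_-$ and $L_+N=L_+D$. In particular, $\Tr[EF]$ is the left-hand side
of~\eqref{eq:intro-equality}.

\underline{Necessity}: If equality holds in~\eqref{eq:main},
then~\eqref{eq:chain} gives $\Tr[W-R-S]=0$. By~\eqref{eq:trace-positive}, both
terms on the right of~\eqref{eq:split} vanish, so that $Y=M\otimes N$. Hence
$E,F\ge0$, and~\eqref{eq:orthogonal} gives $EF=0$. Taking the trace
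proves~\eqref{eq:intro-equality}.

\underline{Sufficiency}: Assume~\eqref{eq:intro-equality}.
By~\eqref{eq:trace-positive}, each of the two terms on the right
of~\eqref{eq:EF} has a vanishing tensor factor, so $EF=0$. In view
of~\eqref{eq:orthogonal}, it remains to show that $E,F\ge0$, and
by~\eqref{eq:E}--\eqref{eq:F}, it suffices to show that $M\ge0$ or $N\ge0$. We
know that $H_+B=0$ or $CL_-=0$. In the first case, $H_+M=H_+B=0$, so the
projection $Q$ onto $\ker H_+$ satisfies $M=QMQ=QAQ\ge0$. In the second case,
$NL_-=CL_-=0$, so the projection $Q$ onto $\ker L_-$ satisfies
$N=QNQ=QDQ\ge0$.
\end{proof}

\begin{remark}[Faithful States]
Take $n=2$ in Corollary~\ref{cor:HS}, so that
$(A,B,C,D)=(\rho_1,\gamma_1\sigma_1,\rho_2,\gamma_2\sigma_2)$, and suppose that
both divergences $E_{\gamma_i}(\rho_i\Vert\sigma_i)$ are positive. Then
$H_+\neq0$ and $\Tr L_-=\Tr L_++\gamma_2-1>0$. If $\sigma_1$ and $\rho_2$ are
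positive definite, the first product in~\eqref{eq:intro-equality} is positive,
and so~\eqref{eq:HS-subadd} is strict. This recovers the two-factor statement
of~\cite[Proposition~3.15]{NBHWX}, which assumes that all four states are
positive definite.
\end{remark}

\section{Application to Quantum Differential Privacy}
\label{sec:applications}

Fix a neighboring relation $\sim$ on input states, $\varepsilon\ge0$, and
$\delta\in[0,1]$. A channel $\cA$ satisfies $(\varepsilon,\delta)$-quantum
differential privacy (QDP)~\cite{ZY,HRF} if
$\Tr[T\cA(\rho)]\le e^\varepsilon\Tr[T\cA(\sigma)]+\delta$ whenever
$\rho\sim\sigma$ and $0\le T\le I$. Section~\ref{sec:main} gives a
self-contained route to the composition rule of~\cite{NBHWX}.

\begin{corollary}[Parallel Composition {\cite[Theorem~4.2]{NBHWX}}]
\label{cor:QDP}
Suppose that $\cA_i$ satisfies $(\varepsilon_i,\delta_i)$-QDP for
$i\in\{1,\ldots,n\}$, and call two product states neighbors if they are
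neighbors in every factor. Then $\cA_1\otimes\cdots\otimes\cA_n$ satisfies
$(\sum_i\varepsilon_i,\,1-\prod_i(1-\delta_i))$-QDP.
\end{corollary}

\begin{proof}
By~\eqref{eq:HS}, $(\varepsilon,\delta)$-QDP means that
$E_{e^\varepsilon}(\cA(\rho)\Vert\cA(\sigma))\le\delta$ for all
$\rho\sim\sigma$. Apply Corollary~\ref{cor:HS} to the output states with
$\gamma_i=e^{\varepsilon_i}$.
\end{proof}

\section{Concluding Remarks and Future Directions}
\label{sec:conclusion}

We derived the super-multiplicativity of the noncommutative minimum from an
inclusion of subspaces. The proof exhibits a common lower bound of $A\otimes C$
and $B\otimes D$ whose trace is at least $m(A,B)\,m(C,D)$, and it identifies
all cases of equality.

Two questions suggest themselves. First, one may ask for a sharp lower bound on
the gap in~\eqref{eq:main} in terms of the left-hand side
of~\eqref{eq:intro-equality}. Second, the dilation~\eqref{eq:dilation} handles
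any number of operators below $G$ with the same $U$, so other subspace
inclusions may yield tensor-product bounds for more than two hypotheses.

\appendix

\section{Short Proof of the Exact Paired Rank-One Decomposition}
\label{app:decomposition}

The comparison with the harmonic overlap in~\cite[Theorem~4.18]{NBHWX} uses the
following part of~\cite[Lemma~3.5]{NBHWX}. We obtain it from the operator $G$
in~\eqref{eq:MG}.

\begin{proposition}[Exact Paired Rank-One Decomposition]
For $A,B\ge0$, there are vectors $x_i,y_i$, where $1\le i\le\rank(A+B)$, such
that
\[
A=\sum_ix_ix_i^\dagger,\qquad B=\sum_iy_iy_i^\dagger,\qquad
m(A,B)=\sum_im(x_ix_i^\dagger,y_iy_i^\dagger).
\]
\end{proposition}

\begin{proof}
Restrict all operators to $\supp(A+B)$, where $G\ge(A+B)/2$ is invertible. Let
$P$ be the projection onto $\supp H_+$ and $Q\coloneqq I-P$, so that $PA=PG$
and $QB=QG$ by~\eqref{eq:MG}. Since $A,B\le G$, the operator
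$\Lambda\coloneqq(B^{1/2}G^{-1/2})(G^{-1/2}A^{1/2})$ is a product of two
contractions. Its singular value decomposition gives orthonormal bases
$\{e_i\}_i$ and $\{f_i\}_i$ and numbers $\lambda_i\in[0,1]$ with
$\Lambda e_i=\lambda_if_i$ and $\Lambda^\dagger f_i=\lambda_ie_i$. The vectors
$x_i\coloneqq A^{1/2}e_i$ and $y_i\coloneqq B^{1/2}f_i$ satisfy the first two
claimed identities, and
\[
Py_i=PAG^{-1}B^{1/2}f_i=PA^{1/2}\Lambda^\dagger f_i=\lambda_iPx_i,
\qquad
Qx_i=QBG^{-1}A^{1/2}e_i=QB^{1/2}\Lambda e_i=\lambda_iQy_i.
\]
With $u_i\coloneqq Px_i$ and $v_i\coloneqq Qy_i$, we thus have
$x_i=u_i+\lambda_iv_i$ and $y_i=\lambda_iu_i+v_i$, so that
\[
\Delta_i\coloneqq x_ix_i^\dagger-y_iy_i^\dagger
=(1-\lambda_i^2)(u_iu_i^\dagger-v_iv_i^\dagger).
\]
Hence $\lVert\Delta_i\rVert_1=\Tr[(P-Q)\Delta_i]$. Summing over $i$ gives
$\sum_i\lVert\Delta_i\rVert_1=\Tr[(P-Q)H]=\lVert A-B\rVert_1$, which is the
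third identity by~\eqref{eq:m}.
\end{proof}

\end{document}
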